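\documentclass[10pt]{article}
\usepackage[hmargin=1.25in,vmargin=1.25in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\indep}{\perp \!\!\! \perp}
\newcommand{\js}{\boldsymbol j^{\ast}}
\newcommand{\base}{\mathsf{base}}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}

\title{A Short Proof of Sharpness for Encouragement Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of \citet{bht}, which characterizes by closed-form inequalities the observable distributions that an encouragement design can generate. The proof covers the whole theorem: general outcomes, any finite number of treatments, choices that are never encouraged, and designs with or without a base state. The inequalities guarantee that a probability density fits between two envelopes of the observed densities. We treat this density as an unobserved arm of the experiment in which nobody is encouraged, and we obtain each observed arm from it by one accept--reject step. Sharpness then reduces to the identity $\min\{a,b\} + (b-a)_+ = b$. The sharp bounds on substitution patterns, including their simultaneous attainment, follow in a few more lines.
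\end{abstract}

\section{Introduction}

Instrumental variable models with more than two treatments need a counterpart to the monotonicity condition of \citet{ia}. A common one, used by \citet{kw} and \citet{klm}, lets each value of the instrument push people towards a single treatment and no other. \citet{bht}, henceforth BHT, call such a model an encouragement design. Their main theorem lists inequalities that the observed distribution must satisfy and shows that the list is sharp. Necessity is quick. The work lies in sharpness, which calls for one joint distribution of potential outcomes and potential treatments that reproduces every arm of the experiment.

We show that the arms can be reproduced one at a time, once a single auxiliary distribution has been chosen. Without an outcome (BHT's Theorem 3.1), the resulting proof of sharpness is one paragraph. With a general outcome (their Theorem 4.1), both directions take about a page, given in Appendix \ref{app:main}. That page uses no result from BHT, and nothing from measure theory beyond the Radon--Nikodym and Fubini theorems.

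To see the idea, imagine adding to a voucher experiment an arm that receives no voucher. Compared with this arm, a voucher for program $z$ can only add people to program $z$ and can only remove people from the other programs, at every level of the outcome. The distribution in the imagined arm is therefore squeezed between two envelopes of the observed distributions, and BHT's inequalities ensure that there is room for it. Pick any distribution that fits and draw each person's default choice and outcome from it. To produce arm $z$, thin every other program down to its observed size and send the people removed to program $z$. They are exactly as numerous as needed, because both arms have total mass one. Their outcomes under $z$ are still free to be assigned, because $z$ is not their default.

We know of two earlier routes to sharpness. BHT sort the instrument values separately for each treatment and each outcome value, and assign the successive differences of the sorted densities to response types in $J$ blocks and a diagonal. The base state needs an argument that it can always be sorted last. The outcome distribution of those who take the encouraged treatment is then recovered by computing three separate contributions and adding them. Our proof needs no sorting and no list of response types, and one calculation verifies every treatment in every arm. \citet{kp} recover BHT's inequalities within a general theory of support restrictions. Their sharpness result builds on the polyhedral theory of perfect graphs \citep{chvatal}, requires a regularity condition on the model, and is extended to continuous responses in a further step. It covers many models that our argument does not, but none of that machinery is needed here.

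Several of our ingredients come from earlier work. The theorems, the necessity argument, and the lower envelope together with the bound on its integral are due to BHT, as is the reading of the default as the choice made without the instrument. The accept--reject step is the classical maximal coupling of two distributions \citep{lindvall,thorisson}, which we verify directly. Sharing one uniform variable among several such steps is also standard; see, for instance, \citet{mg}. For a binary treatment and instrument, the inequalities go back to \citet{bp} and \citet{kitagawa}. Splitting two observed densities into an overlap and a remainder underlies Kitagawa's proof, as well as the binary-instrument results of \citet{kr} and \citet{miranda}. In the coupling literature, the closest result we know is Theorem 4 of \citet{ms}, who use inclusion--exclusion to couple mass functions on a finite set whose pointwise second-largest value sums to at most one. If the outcome is finite, every choice is encouraged and condition (b) of Theorem \ref{thm:Y} holds, their hypothesis is condition (a), although their conclusion does not assert a common default. What we add is the interpolated distribution of the unobserved arm, which reduces a coupling problem with many marginals to problems with two.

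Section \ref{sec:setup} sets out the model. Section \ref{sec:main} treats the case without an outcome, and Section \ref{sec:ext} adds the outcome and derives the bounds on substitution patterns. The theorems carry the same numbers as in BHT. Proofs not given in the text are in the appendix.

\section{Setup and Notation} \label{sec:setup}

The treatment $D$ takes values in $\mathcal D = \{0, \dots, J-1\}$, where $J \geq 2$. For some $J_0 \in \mathcal D$, the instrument $Z$ takes values in a set $\mathcal Z$ equal to $\{J_0, \dots, J-1\}$ or to $\{\base, J_0, \dots, J-1\}$, with $|\mathcal Z| \geq 2$. The value $Z = j$ encourages treatment $j$. The symbol $\base$ is not a treatment and encourages nothing. For $j \in \mathcal D$, write $\mathcal Z(j) = \mathcal Z \setminus \{j\}$ for the nonempty set of instrument values that do not encourage $j$. We write $a_+ = \max\{a, 0\}$.

The potential treatments $D_z \in \mathcal D$ determine the observed one through $D = D_Z$. Let $T$ be the map from $((D_z : z \in \mathcal Z), Z)$ to $(D, Z)$, so that a distribution $Q$ of the former generates the distribution $P = QT^{-1}$ of the latter. The model $\mathbf Q$ consists of those $Q$ that meet two assumptions.

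\begin{assumption} \label{as:exog}
Under $Q$, the instrument $Z$ is independent of $(D_z : z \in \mathcal Z)$.
\end{assumption}

\begin{assumption} \label{as:default}
For some $\mathcal D$-valued random variable $\js$, called the default, $D_z \in \{z, \js\}$ almost surely for every $z \in \mathcal Z$.
\end{assumption}

For $z = \base$, Assumption \ref{as:default} reads $D_{\base} = \js$, so it contains both parts of BHT's Assumption 2.2. The default may be defined on any probability space that carries the potential treatments. This is no relaxation, since a default can always be replaced by a function of $(D_z : z \in \mathcal Z)$: take the common value of those $D_z$ that differ from $z$, or $0$ if there are none.

\section{Main Results} \label{sec:main}

\subsection{Sharp Testable Implications}

We begin without an outcome, where the construction is easiest to see.

\begin{theorem}[BHT] \label{thm:D}
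Let $P$ be a distribution on $\mathcal D \times \mathcal Z$ that gives every instrument value positive probability. Then $P = QT^{-1}$ for some $Q \in \mathbf Q$ if and only if
\begin{equation} \label{eq:ineq}
\sum_{j \in \mathcal D} P\{D = j \mid Z = z(j)\} \leq 1
\quad \text{whenever } z(j) \in \mathcal Z(j) \text{ for all } j \in \mathcal D~.
\end{equation}
\end{theorem}

For necessity, note that $D_{z(j)} = j$ forces $\js = j$. By Assumption \ref{as:exog}, the $j$th term in \eqref{eq:ineq} is therefore at most $Q\{\js = j\}$, and these probabilities sum to one.

\subsection{Constructive Proof of Sharpness} \label{sec:construction}

Write $p_z(j) = P\{D = j \mid Z = z\}$. By \eqref{eq:ineq}, there is a probability vector $\pi$ on $\mathcal D$ with $\pi(j) \geq \max_{z \in \mathcal Z(j)} p_z(j)$ for every $j$. Independently draw $\js$ from $\pi$, $U$ uniformly from $(0,1)$, and $Z$ from its distribution under $P$. Set
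\[
D_z = \begin{cases} \js & \text{if } U \pi(\js) \leq p_z(\js)~, \\ z & \text{otherwise}~. \end{cases}
\]
For each treatment $j \neq z$, the event $\{D_z = j\}$ has probability $\min\{\pi(j), p_z(j)\} = p_z(j)$. The remaining event $\{D_z = z\}$ has the remaining probability. This is $p_z(z)$ if $z$ is a treatment, and it is zero if $z = \base$, in which case we discard the event. Both assumptions hold by definition, so Theorem \ref{thm:D} is proved. \qed

\begin{example}
Let $\mathcal Z = \mathcal D = \{0,1,2\}$, with $p_0 = (0.6, 0.3, 0.1)$, $p_1 = (0.1, 0.6, 0.3)$ and $p_2 = (0.3, 0.1, 0.6)$. Each entry of $\pi$ must be at least $0.3$, so we may take $\pi = (0.4, 0.3, 0.3)$. Under $Z = 1$, three quarters of the people with default $0$ move to treatment $1$ and nobody else moves, which turns $\pi$ into $p_1$. The other two arms are obtained from $\pi$ in the same way.
\end{example}

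\section{Extensions} \label{sec:ext}

\subsection{Results with Outcomes}

Now add potential outcomes $Y_j$, $j \in \mathcal D$, with values in a Borel subset $\mathcal Y$ of a Euclidean space, and let $Y = Y_D$. From here on, $Q$ is a distribution of $((Y_j : j \in \mathcal D), (D_z : z \in \mathcal Z), Z)$ and $T$ maps this vector to $(Y, D, Z)$.

\begin{assumption} \label{as:exog-Y}
Under $Q$, the instrument $Z$ is independent of $((Y_j : j \in \mathcal D), (D_z : z \in \mathcal Z))$.
\end{assumption}

The model $\mathbf Q^{\mathsf Y}$ is defined by Assumptions \ref{as:default} and \ref{as:exog-Y}. The general form of the theorem is as follows.

\begin{theorem}[BHT] \label{thm:Y}
Let $P$ be a distribution on $\mathcal Y \times \mathcal D \times \mathcal Z$ that gives every instrument value positive probability. Then $P = QT^{-1}$ for some $Q \in \mathbf Q^{\mathsf Y}$ if and only if {\rm (a)} and {\rm (b)} hold:
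\begin{enumerate}[\rm (a)]
\item If, for each $j \in \mathcal D$, the possibly empty Borel sets $B_z(j)$, $z \in \mathcal Z(j)$, partition $\mathcal Y$, then
\[
\sum_{j \in \mathcal D} \sum_{z \in \mathcal Z(j)} P\{Y \in B_z(j), D = j \mid Z = z\} \leq 1~.
\]
\item If $J_0 \leq j \leq J-1$, $z \in \mathcal Z(j)$ and $B \subseteq \mathcal Y$ is Borel, then
\[
P\{Y \in B, D = j \mid Z = z\} \leq P\{Y \in B, D = j \mid Z = j\}~.
\]
\end{enumerate}
\end{theorem}

The proof in Appendix \ref{app:main} follows Section \ref{sec:construction}, with $\pi$ now the joint density of the default and its outcome. There are two additions. First, people whose default is $z$ keep their outcome when encouraged towards $z$, so $\pi$ needs an upper envelope as well as a lower one. Second, people who move to $z$ need an outcome, which we draw from the excess of the density in arm $z$ over $\pi$. The proof uses no property of $\mathcal Y$ other than that it is a measurable space.

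\begin{remark}
If the design has a base state, the auxiliary arm is observed. Condition \eqref{eq:sandwich} in the proof then forces $\pi$ to be the density of $(Y, D)$ given $Z = \base$, and it becomes equivalent to the pairwise inequalities in BHT's Corollary 4.1.
\end{remark}

\subsection{Sharp Bounds on Substitution Patterns}

BHT use their construction a second time, to bound the share of people who leave a treatment when the instrument changes. The shorter proof delivers this result as well.

\begin{theorem}[BHT] \label{thm:subs}
Let $P$ be as in Theorem \ref{thm:Y} and satisfy {\rm (a)} and {\rm (b)}. For $j \in \mathcal D$, distinct $z, z' \in \mathcal Z$ and Borel $B \subseteq \mathcal Y$,
\begin{multline} \label{eq:subs}
\min_{Q \in \mathbf Q^{\mathsf Y} : \, P = QT^{-1}} Q\{Y_j \in B, D_z = j, D_{z'} \neq j\} \\
= \sup_{\text{\rm Borel } C \subseteq B} \big( P\{Y \in C, D = j \mid Z = z\} - P\{Y \in C, D = j \mid Z = z'\} \big)~.
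\end{multline}
The single distribution $Q^\ast$ of Appendix \ref{app:main} is a minimizer for every $j$, $z$, $z'$ and $B$.
\end{theorem}

\begin{remark}
The proof of Theorem \ref{thm:Y} works for any probability density $\pi$ between the two envelopes. It would also work with a separate uniform variable for each arm, because the arms are verified separately. The common uniform $U$ matters only for Theorem \ref{thm:subs}. With a common $U$ and the particular $\pi$ chosen in the appendix, $Q^\ast$ agrees with BHT's distribution apart from potential outcomes that are never realized. Their response types record where $U\pi$ falls among the observed densities, and their diagonal is the event that it exceeds the lower envelope. Our argument is shorter because it never has to compute the probabilities of these types.
\end{remark}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
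\renewcommand{\theHequation}{S.\arabic{equation}}

\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{thm:Y}} \label{app:main}

Let $\mu_z$ be the distribution of $(Y, D)$ given $Z = z$ under $P$. Under Assumption \ref{as:exog-Y}, we have $P = QT^{-1}$ exactly when $Z$ has the same distribution under $P$ and $Q$ and $(Y_{D_z}, D_z)$ has distribution $\mu_z$ for each $z \in \mathcal Z$.

\medskip
\noindent\textbf{Necessity.} For $z \in \mathcal Z(j)$, Assumption \ref{as:default} shows that, almost surely, $D_z = j$ implies $\js = j$, which in turn implies $D_j = j$ if $j \geq J_0$. Hence
\[
\mu_z(B \times \{j\}) \leq Q\{Y_j \in B, \js = j\} \leq \mu_j(B \times \{j\})~,
\]
where the second inequality applies when $j \geq J_0$. This gives (b). Taking $B = B_z(j)$ in the first inequality and summing over $z$ and $j$ gives (a).

\medskip
\noindent\textbf{Sufficiency.} Let $p_z : \mathcal Y \times \mathcal D \to [0, \infty)$ be a density of $\mu_z$ with respect to $\nu = \sum_{z \in \mathcal Z} \mu_z$.

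\smallskip
\emph{Step 1: the unobserved arm.} Define the envelopes
\[
L(y, j) = \max_{z \in \mathcal Z(j)} p_z(y, j) \quad \text{and} \quad M(y, j) = \max_{z \in \mathcal Z} p_z(y, j)~.
\]
Let $B_z(j)$ be the set of $y$ for which $z$ is the first maximizer in $L(y, j)$, in a fixed listing of $\mathcal Z$. For these partitions, (a) says that $\int L \, d\nu \leq 1$. Also $\int M \, d\nu \geq 1$, since $M \geq p_z$. Some convex combination $\pi$ of $L$ and $M$ is therefore a probability density, and $L \leq \pi \leq M$. By (b), $M = p_j$ almost everywhere on $\mathcal Y \times \{j\}$ when $j \geq J_0$. Thus, for every $z \in \mathcal Z$ and $\nu$-almost every $(y, j)$,
\begin{equation} \label{eq:sandwich}
p_z(y, j) \leq \pi(y, j) \ \text{ if } j \neq z~, \qquad p_z(y, j) \geq \pi(y, j) \ \text{ if } j = z~.
\end{equation}

\emph{Step 2: the construction.} Since $\pi$ and $p_z$ both integrate to one, we may set
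\[
r_z = \int (\pi - p_z)_+ \, d\nu = \int (p_z - \pi)_+ \, d\nu~.
\]
By \eqref{eq:sandwich}, $(p_z - \pi)_+$ vanishes almost everywhere on $\{(y, j) : j \neq z\}$. So if $r_z > 0$, then $z$ is a treatment, and there is a $\mathcal Y$-valued random variable $V_z$ such that $(V_z, z)$ has density $(p_z - \pi)_+ / r_z$. For every other treatment $j$, let $V_j$ be a fixed point of $\mathcal Y$.

Take the following to be mutually independent: the variables $V_j$, a pair $(Y^\ast, \js)$ with density $\pi$, a uniform variable $U$ on $(0,1)$, and $Z$ with its distribution under $P$. Let
\[
A_z = \{U \pi(Y^\ast, \js) \leq p_z(Y^\ast, \js)\}~.
\]
Integrating out $U$ gives, for Borel $E \subseteq \mathcal Y \times \mathcal D$,
\begin{equation} \label{eq:accept}
\Pr\big(\{(Y^\ast, \js) \in E\} \cap A_z\big) = \int_E \min\{\pi, p_z\} \, d\nu~.
\end{equation}
In particular, $\Pr(A_z^c) = r_z$. Whenever $r_z = 0$, as is the case for $z = \base$, discard the null event $A_z^c$. Now define
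\[
Y_j = \begin{cases} Y^\ast & \text{if } j = \js~, \\ V_j & \text{if } j \neq \js~, \end{cases}
\qquad\qquad
D_z = \begin{cases} \js & \text{on } A_z~, \\ z & \text{on } A_z^c~. \end{cases}
\]
Let $Q^\ast$ be the joint distribution of these variables and $Z$. Assumptions \ref{as:default} and \ref{as:exog-Y} hold by definition, so $Q^\ast \in \mathbf Q^{\mathsf Y}$.

\smallskip
\emph{Step 3: verification.} Fix $z \in \mathcal Z$. On $A_z$, we have $(Y_{D_z}, D_z) = (Y^\ast, \js)$. On $A_z^c$, we have $\pi(Y^\ast, \js) > p_z(Y^\ast, \js)$, so $\js \neq z$ almost surely by \eqref{eq:sandwich}, and hence $(Y_{D_z}, D_z) = (V_z, z)$. The event $A_z^c$ has probability $r_z$ and is independent of the variables $V_j$. Together with \eqref{eq:accept}, this yields
\[
Q^\ast\{(Y_{D_z}, D_z) \in E\} = \int_E \min\{\pi, p_z\} \, d\nu + \int_E (p_z - \pi)_+ \, d\nu = \int_E p_z \, d\nu = \mu_z(E)~,
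\]
where the second integral is zero if $r_z = 0$. Therefore $P = Q^\ast T^{-1}$. \qed

\subsection{Proof of Theorem \ref{thm:subs}}

The lower bound is obtained as in BHT. If $Q \in \mathbf Q^{\mathsf Y}$ generates $P$ and $C \subseteq B$, then the difference on the right of \eqref{eq:subs} equals
\[
Q\{Y_j \in C, D_z = j\} - Q\{Y_j \in C, D_{z'} = j\} \leq Q\{Y_j \in B, D_z = j, D_{z'} \neq j\}~.
\]

For attainment, we use the construction in Appendix \ref{app:main}. At least one of $z$ and $z'$ differs from $j$. Hence $D_z = D_{z'} = j$ forces $\js = j$, and \eqref{eq:sandwich} gives $\min\{p_z, p_{z'}\} \leq \pi$ almost everywhere on $\mathcal Y \times \{j\}$. On $\{\js = j\}$, the events $\{D_w = j\}$ and $A_w$ agree almost surely for every $w \in \mathcal Z$. This holds by definition if $w \neq j$, and by \eqref{eq:sandwich} if $w = j$. Integrating out $U$ therefore gives
\[
Q^\ast\{Y_j \in B, D_z = D_{z'} = j\} = \int_{B \times \{j\}} \min\{\pi, p_z, p_{z'}\} \, d\nu = \int_{B \times \{j\}} \min\{p_z, p_{z'}\} \, d\nu~.
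\]
Subtracting this from $Q^\ast\{Y_j \in B, D_z = j\} = \int_{B \times \{j\}} p_z \, d\nu$ leaves
\[
Q^\ast\{Y_j \in B, D_z = j, D_{z'} \neq j\} = \int_{B \times \{j\}} (p_z - p_{z'})_+ \, d\nu~.
\]
This is the difference in \eqref{eq:subs} at $C = \{y \in B : p_z(y, j) > p_{z'}(y, j)\}$, so $Q^\ast$ attains the lower bound. \qed

\end{document}
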